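# Evolutionary branching in eco-evolutionary repeated games: A continuum of anti-reciprocal strategies and the limits of reward

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent model couples the adaptive dynamics of one resident reactive strategy to a renewable resource. We ask what happens when the population diversifies. We treat infinitely repeated snowdrift games and anti-reciprocal strategies, which cooperate no more readily after cooperation than after defection. Apart from one unconditional strategy, every equilibrium of finitely many such types can be invaded by arbitrarily small mutations. The only other uninvadable anti-reciprocal population is a continuum, with zero reciprocity and Beta-distributed generosity. Against $N$ types of zero reciprocity, the best mutant has advantage at least $e^{-O(\sqrt N)}$, and the order of the exponent is sharp. We then couple replicator dynamics to a resource with balanced feedback. The depleted game is a snowdrift game, and the replete game is a Prisoner's Dilemma with $S+T\ge R+P$, such as the donation game. Every anti-reciprocal population with a density bounded above and away from zero converges in time average to the Beta law, and the resource collapses. This happens even when the population starts concentrated near a stable, sustainable equilibrium of the monomorphic model.

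**An institution can protect a commons by rewarding those who cooperate while their partners defect. If everyone uses the same strategy, a moderate reward can hold the resource at a stable level. But the reward also makes it profitable to do the opposite of one's partner, and hence to differ from one's partner. We show that, among such contrarian players, this pressure supports infinitely many types, and we find their distribution exactly. For populations spread over all contrarian strategies, we also find the reward threshold that separates collapse of the resource from its prevention.**

## I. Introduction

Eco-evolutionary games describe populations whose behaviour changes a resource, which in turn changes the payoffs [1]. Mandal, Chakraborty, Madhok and Chakraborty [2] brought repeated interactions into this setting through the adaptive dynamics of reactive strategies [3]. They found stable equilibria at intermediate resource levels and described the rewards and punishments that produce them. Their population is always monomorphic, and they leave open how the resource interacts with evolutionary branching [4].

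Branching is well known in one-shot games with continuous investments, where the standard outcome is a pair of high and low contributors [5]. For reactive strategies, the closest results that we know concern other settings. Ramazi and Cao [6] analyse the repeated snowdrift game with a fixed finite list of strategies. Lesigang, Hilbe and Glynatsi [7] characterize the monomorphic equilibria of additive games. Wolfe and Plotkin [8] follow distributions of gradient learners in the donation game. Nowak's simulations [9] reveal a trap for memory-one strategies in snowdrift games, in which players hold unequal roles for long periods.

Here we determine all uninvadable anti-reciprocal populations of the repeated snowdrift game, with no limit on the number of types. The nontrivial one is a continuum. It resembles the mixed equilibrium of the war of attrition [10], although the underlying game has only two actions. To our knowledge, this equilibrium has not been found before. It also limits how far the conclusions of Ref. [2] extend: a whole range of rewards that sustain the resource for a monomorphic population fails for a diverse anti-reciprocal one.

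Section II introduces the model and Sec. III states the general results. Section IV applies them to institutional incentives, and Sec. V concludes. The proofs are in the appendices.

## II. The Model

A reactive strategy $E=(p,q)$ cooperates with probability $p$ (reciprocity) after the opponent cooperates, and with probability $q$ (generosity) after the opponent defects. Put $r=p-q$. The strategy space $\Sigma$ is the closed unit square without the corners $(1,0)$ and $(0,1)$. When $E$ meets $E'$, their long-run cooperation levels are [3]

$$C=\frac{q+rq'}{1-rr'},\qquad C'=\frac{q'+r'q}{1-rr'}. \tag{1}$$

With the usual stage payoffs $R,S,T,P$, the payoff of $E'$ is

$$A(E',E)=P+(S-P)C'+(T-P)C-\Delta\,CC',\qquad \Delta=S+T-R-P. \tag{2}$$

Each payoff depends on the resource state $n\in[0,1]$ through $R=(1-n)R_0+nR_1$, and so on. We write $A_n$ when this dependence matters.

A *population* is a probability measure $\mu$ on $\Sigma$. We extend $A$ bilinearly and denote population means by bars. The advantage of the best mutant is

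$$\iota(\mu)=\sup_{E'\in\Sigma}A(E',\mu)-A(\mu,\mu).$$

A population is *uninvadable* if $\iota(\mu)=0$; neutral mutants are allowed. A population with finitely many types is *locally uninvadable* if its types have equal payoffs and each is a local maximum of $A(\cdot,\mu)$. This is the condition for evolution by small advantageous mutations to stop.

For populations with standing variation, we combine the replicator equation with the population average of the balanced resource law of Ref. [2]:

$$\dot\mu=\big[A_n(\cdot,\mu)-A_n(\mu,\mu)\big]\mu,\qquad \dot n=\epsilon\,n(1-n)(\bar p+\bar q-1),\qquad \epsilon>0. \tag{3}$$

Since $A$ is bounded, the right-hand side is locally Lipschitz in the total variation norm. Solutions exist for all time and depend continuously on their initial data, as in Ref. [11].

We call $\Sigma_-=\{E\in\Sigma:p\le q\}$ the *anti-reciprocal* triangle. Its two outer edges are

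$$L=\{(0,q):0\le q<1\},\qquad U=\{(p,1):0<p\le1\}.$$

Each segment of constant $r\le0$ joins $L$ to $U$. A population is *diffuse* if it is carried by $\Sigma_-$ and has a density there that is bounded above and away from zero.

Three consequences of Eqs. (1) and (2) will be used repeatedly.

1. Along a segment of constant $r'\le0$, if $\Delta\ge0$, then
$$\frac{\partial^2A(E',E)}{\partial q'^2}=\frac{-2\Delta r}{(1-rr')^2}\ge-2\Delta r. \tag{4}$$
2. When a type in $L$ meets a type in $U$, the first earns $T$ and the second earns $S$.
3. With $M=(S+T)/2$, every population has $A(\mu,\mu)\le\max(R,M,P)$.

## III. Invasion Analysis

### A. Fixed points and branching points

The internal fixed points of the monomorphic model [2] satisfy

$$p+q=1,\qquad q=\frac{R-P}{(R-P)+(T-S)}. \tag{5}$$

For $R>P$, they are transversally stable if $\Delta>0$ and $(T_1-S_1)(R_0-P_0)>(T_0-S_0)(R_1-P_1)$.

Since $C=q+rC'$, a mutant's payoff is quadratic in $C'$. At a fixed point this gives the familiar expression [2,3]

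$$A(E',E)-A(E,E)=-\Delta\,r\left(C'-\frac{q}{1-r}\right)^2 .$$

A stable fixed point with $r<0$ is therefore invaded by every mutant with a different cooperation level. Attraction combined with disruptive selection is the signature of a branching point.

### B. The uninvadable continuum

Fix a snowdrift game, by which we mean

$$T>R,\qquad T>S>P. \tag{6}$$

This includes the Chicken and Leader games. Put

$$\kappa=\frac{S-P}{\Delta}\in(0,1),\qquad \lambda=\frac{T-S}{\Delta}>0 .$$

Let $\mu^*$ be the population on $L$ whose generosity has the Beta density proportional to $q^{\kappa-1}(1-q)^{\lambda-1}$.

**Theorem 1.** *Under condition (6), every $E'\in\Sigma$ satisfies*

$$A(E',\mu^*)=S-\Delta\,p'(1-q')\int\frac{q}{(1+qr')^2}\,d\mu^*. \tag{7}$$

*Hence $\mu^*$ is uninvadable. The only other uninvadable population on $\Sigma_-$ is the monomorphic one at $(\kappa,\kappa)$.*

The proof is in Appendix A. A player with $p=0$ exploits her partner for as long as he cooperates, and $1-q$ measures how quickly she rebels when the roles are reversed. As in the war of attrition, every type ends up with the payoff for conceding at once, which here is $S$.

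### C. Lower bounds on the number of types

**Theorem 2.** *Assume condition (6).*

*(i) Apart from the monomorphic population at $(\kappa,\kappa)$, no population on $\Sigma_-$ with finitely many types is locally uninvadable.*

*(ii) For every $N\ge1$ there is a population $\mu$ on $L$ with exactly $N$ types $0<q_1<\dots<q_N<1$ such that, for some $k>0$,*

$$A\big((0,u),\mu\big)-A(\mu,\mu)=k\prod_{j=1}^N\left(\frac{u-q_j}{1-uq_j}\right)^2 .$$

*(iii) Let $\iota_N$ be the infimum of $\iota(\mu)$ over populations on $L$ with at most $N$ types. There is a constant $K$, depending only on the game, such that*

$$e^{-K\sqrt N}\le\iota_N\le Ke^{-\sqrt N/K}\qquad(N\ge1).$$

By part (i), branching cannot end in a finite polymorphism inside $\Sigma_-$. Part (ii) gives equilibria of every size in which all the types sit at fitness minima along $L$. By part (iii), reducing the best mutant's advantage to a small $\iota$ takes $\Theta(\log^2(1/\iota))$ types on $L$. The proof is in Appendix B.

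### D. Comparison between monomorphic and polymorphic dynamics

We now let the resource evolve. The replete game is assumed to satisfy

$$T_1>R_1>P_1>S_1,\qquad \Delta_1\ge0. \tag{8}$$

Let $d$ be the Wasserstein-1 distance, which metrizes weak convergence on the square.

**Theorem 3.** *Let the replete game satisfy (8) and the depleted game satisfy (6), and let $\mu^*$ be the Beta population of the depleted game. For every diffuse $\nu$ and every $n(0)\in(0,1)$, there is $\zeta_0>0$ with the following property. If $\mu_0=(1-\zeta)\nu+\zeta\chi$, where $0\le\zeta\le\zeta_0$ and $\chi$ is any population on $\Sigma$, then the solution of Eq. (3) satisfies*

$$\lim_{t\to\infty}\frac1t\int_0^t d(\mu_s,\mu^*)\,ds=0,\qquad \lim_{t\to\infty}\frac{\log n(t)}{t}=-\epsilon\,\frac{T_0-S_0}{T_0-P_0}.$$

The term $\zeta\chi$ shows that the outcome survives a sufficiently small minority of arbitrary reactive strategies, including generous tit-for-tat. The next result shows that $T_0>S_0$ is the right boundary.

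**Theorem 4.** *Assume (8) and $S_0>T_0>R_0>P_0$. Let $n_m\in(0,1)$ be the resource state at which $S=T$. Every solution of Eq. (3) with $\mu_0$ diffuse and $n(0)\in(0,1)$ satisfies*

$$\liminf_{t\to\infty}n(t)\le n_m\le\limsup_{t\to\infty}n(t).$$

In this second regime the monomorphic fixed points (5) fill the interval $n_m<n<1$. If the resource converges under a diffuse population, its limit is the bottom of that interval. Both theorems are proved in Appendix C.

## IV. An Application: Donation Game with Reward and Punishment

### A. Payoffs

Following Ref. [2], a cooperator pays $c$ to give a benefit $b>c$. In a mixed encounter, the cooperator receives a reward $\rho^+$ and the defector pays a fine $\rho^-$. Thus

$$R=b-c,\quad S=\rho^+-c,\quad T=b-\rho^-,\quad P=0,\quad \Delta=\rho^+-\rho^- ,$$

where $b$ and $\rho^\pm$ interpolate between their depleted and replete values. We assume throughout this section that

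$$0\le\rho_1^-\le\rho_1^+<c,\qquad 0\le\rho_0^-<\min(c,\rho_0^+).$$

This includes a pure reward that is withdrawn as the resource recovers.

### B. Results

(i) From a diffuse population and $n(0)\in(0,1)$, the resource tends to zero if $\rho_0^++\rho_0^-<b_0+c$. It does not if $\rho_0^++\rho_0^->b_0+c$ (Appendix C.7). In Ref. [2], the second inequality is one of two conditions that exclude collapse from every monomorphic state. For diffuse populations, this threshold cannot be lowered by any choice of initial density.

(ii) If $\rho_0^+>c$ and $\rho_0^++\rho_0^-<b_0+c$, the population approaches, in time average, the Beta law with

$$\kappa=\frac{\rho_0^+-c}{\rho_0^+-\rho_0^-},\qquad \lambda=\frac{b_0+c-\rho_0^+-\rho_0^-}{\rho_0^+-\rho_0^-}.$$

(iii) The monomorphic and polymorphic predictions conflict throughout the range $2c<\rho_0^++\rho_0^-<b_0+c$, where all the fixed points (5) are transversally stable. For example, take $b_0=3$, $b_1=4$, $c=1$, $\rho_0^+=3$ and no other incentives. Then $(p,q,n)=(0.45,0.55,0.2)$ is such a fixed point. Every diffuse population, however tightly concentrated near it, instead approaches $\mathrm{Beta}(2/3,1/3)$ in time average, and $n(t)=e^{-\epsilon t/3+o(t)}$.

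## V. Discussion and Conclusions

Among anti-reciprocal players of a snowdrift game, an uninvadable population has either one type or a continuum of types. Every type in the continuum has $p+q<1$, so it depletes the resource. This explains why a reward that stabilizes a monomorphic population can fail in a diverse one.

The results have limits. The classification and the lower bounds concern anti-reciprocal populations, so they leave intact the sustainable states near tit-for-tat found in Ref. [2]. Convergence is proved in time average and for selection on standing variation. For evolution by successive small mutations, Theorem 2 excludes finite polymorphic endpoints in $\Sigma_-$ but does not determine the path.

Continuous coexistence is known to be fragile under general perturbations of the fitness function [12]. Our continuum survives all small changes of the four payoffs, but we have not treated execution errors or finite horizons. It would be interesting to know how many types remain under those perturbations.

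## Appendix A: Uninvadable populations

### 1. The payoff against the Beta law

Against $E=(0,q)$, Eq. (1) gives

$$y:=1-C'=\frac{1-q'}{1+qr'},\qquad C=qy,$$

and therefore

$$A(E',(0,q))=S+y\big[(T-P)q-(S-P)-\Delta q(1-y)\big]. \tag{A1}$$

Put $f(q)=1/(1+qr')$. Using $1-y=[p'-r'(1-q)]f$ and $\partial_qf=-r'f^2$, we obtain

$$A=S-\Delta(1-q')\Big\{q(1-q)\,\partial_qf+[\kappa-(\kappa+\lambda)q]f+p'qf^2\Big\}.$$

The first two terms in braces form the Stein operator of the Beta law [13]. Multiplied by $q^{\kappa-1}(1-q)^{\lambda-1}$, they give the derivative of $q^\kappa(1-q)^\lambda f$, which integrates to zero. This proves Eq. (7).

### 2. Uniqueness on the edge $L$

For the types $(0,u)$ and $(0,q)$, the mean of the two payoffs is

$$M-(M-R)CC'-(M-P)(1-C)(1-C')=M-(1-u)(1-q)\sum_{i\ge0}(i\Delta+M-P)(uq)^i .$$

For $\mu$ on $L$, Eq. (7) gives $A(\mu-\mu^*,\mu^*)=0$. Hence

$$\mathcal E(\mu):=A(\mu^*,\mu)-A(\mu,\mu)=\sum_{i\ge0}(i\Delta+M-P)\left[\int(1-q)q^i\,d(\mu-\mu^*)\right]^2. \tag{A2}$$

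All coefficients are positive, so the game on $L$ is strictly stable in the sense of Ref. [14]. If $\mathcal E(\mu)\to0$, every moment of $\mu$ tends to that of $\mu^*$, and so $d(\mu,\mu^*)\to0$. In particular, $\mathcal E$ vanishes only at $\mu^*$.

### 3. Uniqueness in the triangle

Let $\mu$ on $\Sigma_-$ be uninvadable. Write $W=A(\cdot,\mu)$ and $\bar W=A(\mu,\mu)$, so that $W=\bar W$ almost everywhere with respect to $\mu$.

First suppose that $\mu$ consists of unconditional types $(x,x)$. Then

$$W(E')=\text{const}+\Delta\int(\kappa-x)(q'+r'x)\,d\mu .$$

If $\bar x<\kappa$, the only best unconditional type is $x=1$, a contradiction. The case $\bar x>\kappa$ is similar. Thus $W=\text{const}-\Delta r'\operatorname{Var}(x)$, and $\mu$ is uninvadable exactly when it is concentrated at $(\kappa,\kappa)$.

Otherwise, Eq. (4) makes $W$ strictly convex on every segment of constant $r'\le0$. So $\mu$ is carried by $L\cup U$. From here on we use only that $W=\bar W$ almost everywhere and that $W\le\bar W$ on each occupied edge.

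Let $m=\mu(U)$. For fixed $E$, the function $A(\cdot,E)$ extends continuously to the corner $(0,1)$. By property 2 of Sec. II, its value there is $S$ if $E\in L$ and $T$ if $E\in U$. Thus $W$ tends to $(1-m)S+mT$ at that corner. If $m>0$, averaging $W$ over the residents in $U$ gives

$$\bar W\le(1-m)S+m\max(R,M,P)<(1-m)S+mT .$$

This contradicts $W\le\bar W$ on $U$. Hence $m=0$. Now $W\le\bar W$ on $L$ gives $\mathcal E(\mu)\le0$, so $\mu=\mu^*$. This proves Theorem 1. ∎

## Appendix B: Populations with finitely many types

### 1. Local maxima along an edge are global

Let $\mu$ on $\Sigma_-$ be finite and locally uninvadable. If all its types are unconditional, $W$ is affine. Its local maxima are then global, and Theorem 1 applies. Otherwise, strict convexity again places every type on $L\cup U$.

Parametrize an occupied edge by $u=-r'\in[0,1)$. Let $u_1,\dots,u_N$ be the positive parameters of its residents, and put

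$$B(u)=\prod_{j=1}^N\frac{u-u_j}{1-uu_j}.$$

The resident $u_j$ contributes to $W$ a polynomial of degree at most two divided by $(1-uu_j)^2$. A resident at $u=0$ contributes an affine function. Residents of the other edge contribute a constant.

Over the denominator $\prod_j(1-uu_j)^2$, the numerator of $W-\bar W$ therefore has degree at most $2N$, or at most $2N+1$ if $u=0$ is occupied. Each $u_j$ is at least a double zero, and $u=0$ is a zero if it is occupied. Consequently,

$$W-\bar W=kB(u)^2\qquad\text{or}\qquad W-\bar W=kuB(u)^2$$

for a real constant $k$. Local maximality forces $k\le0$, so $W\le\bar W$ on the whole edge. Appendix A.3 now gives $\mu=\mu^*$, which is not finite. This proves part (i).

### 2. Construction of the $N$-type equilibria

We adapt Stieltjes' electrostatic description of the zeros of Jacobi polynomials [15]. The function

$$\prod_j\frac{q_j^\kappa(1-q_j)^\lambda}{1+q_j}\ \prod_{i<j}\left(\frac{q_i-q_j}{1-q_iq_j}\right)^2$$

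tends to zero at the boundary of $(0,1)^N$. It therefore attains its maximum at distinct interior points. Form $B$ from these points and set

$$F(v)=\frac{B(v)^{-2}-1}{1-v},\qquad \phi_j(v)=\frac{(v-q_j)^2}{(1-v)B(v)^2}.$$

Since $B(1)=1$, the only poles of $F$ are the $q_j$. Also $F(\infty)=0$ and $\phi_j(q_j)>0$. The first-order conditions at the maximum read

$$\frac{\phi_j'(q_j)}{\phi_j(q_j)}=\frac1{1+q_j}-\frac{\partial}{\partial q_j}\sum_{i\ne j}\log\left(\frac{q_i-q_j}{1-q_iq_j}\right)^2=\frac{\kappa}{q_j}-\frac{\lambda}{1-q_j}.$$

With $w_j=\phi_j(q_j)/[q_j(1-q_j)]>0$, the partial fraction expansion is thus

$$F(v)=\sum_jw_j\left[\frac{\kappa-(\kappa+\lambda)q_j}{v-q_j}+\frac{q_j(1-q_j)}{(v-q_j)^2}\right].$$

By Eq. (A1), at $v=1/u$ the $j$th bracket equals $[A((0,u),(0,q_j))-S]/[\Delta(1-v)]$. Give type $j$ the frequency $w_j/\sum_iw_i$. Since $B(1/u)=1/B(u)$, we obtain

$$W(0,u)=S+k\,[B(u)^2-1],\qquad k=\Delta\Big/\sum_iw_i>0.$$

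Every resident earns $S-k$, which proves part (ii).

### 3. The lower bound

The argument follows the pattern of Newman's bound in rational approximation [16]. Let $\mu$ have at most $N$ types on $L$, and form $B$ from all of them, including $q=0$ if present. Since $|B|=1$ on the unit circle, the squares of the Taylor coefficients of $B^2$ sum to one. Moreover, $B$ vanishes on the support of $\mu$. Equation (A2) and the Cauchy–Schwarz inequality give

$$\iota(\mu)\ge\mathcal E(\mu)\ge(M-P)\left[\int(1-q)B(q)^2\,d\mu^*\right]^2 .$$

Substitute $q=\tanh\tau$. Each factor of $B$ becomes $\tanh(\tau-\tau_j)$, and $\int_{\mathbb R}\log\tanh^2\tau\,d\tau=-\pi^2/2$. By Jensen's inequality, the mean of $B^2$ over $1\le\tau\le1+\sqrt N$ is at least $e^{-\pi^2\sqrt N/2}$. On this interval, the $\tau$-density of $(1-q)\mu^*$ is at least a constant times $e^{-2(1+\lambda)\sqrt N}$. The lower bound follows.

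### 4. The upper bound

On the complex disc $|q-1/4|<3/4$, we have $|1+qr'|\ge1+r'\ge1-q'$ if $r'<0$, and $|1+qr'|\ge1/2$ if $r'\ge0$. So the function (A1) is analytic and bounded there, uniformly in $E'$.

For $0\le j<\ell$, replace the restriction of $\mu^*$ to $[1-2^{-j},1-2^{-j-1}]$ by its $\ell$-point Gauss quadrature. This rule has positive weights and is exact up to degree $2\ell-1$ [15]. The concentric disc of radius three half-lengths lies in the disc above, so Taylor expansion bounds the total error by $O(3^{-2\ell})$. Place the remaining mass, which is $O(2^{-\lambda\ell})$, at one further type.

The resulting population $\mu$ has at most $\ell^2+1$ types, and

$$|A(E',\mu)-A(E',\mu^*)|\le e_\ell=O(3^{-2\ell}+2^{-\lambda\ell})$$

for all $E'$. By Eq. (7), mutants earn at most $S+e_\ell$ and residents at least $S-e_\ell$. Hence $\iota(\mu)\le2e_\ell$, which completes the proof of Theorem 2. ∎

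## Appendix C: The coupled dynamics

Write $\langle X\rangle_t=t^{-1}\int_0^tX(s)\,ds$, and let

$$h=\int p(1-q)\,d\mu$$

measure how far the population is from the edges $L\cup U$. The solution of Eq. (3) is $\mu_t=e^{G_t}\mu_0$, where

$$G_t(E)=\int_0^t\big[A_{n(s)}(E,\mu_s)-A_{n(s)}(\mu_s,\mu_s)\big]ds .$$

Fix a diffuse $\nu$. All solutions below satisfy $\mu_0\ge\nu/2$, and all constants are uniform over such solutions. The letters $K$ and $k$ denote positive constants that may change between lines, and $K_\delta$ may also depend on a small number $\delta$. The derivatives of $A_n$ are bounded wherever $1-rr'$ is bounded away from zero.

### 1. No strategy in the triangle grows exponentially

We need a version of the no-regret property of the replicator equation [17]. On $\Sigma_-\cap\{r\ge-1+\delta\}$, the function $G_t$ has Lipschitz constant $K_\delta t$. For $E$ in this set, $G_t\ge G_t(E)-K_\delta$ on a set of area at least $(1+t)^{-2}/K_\delta$. Since $\int e^{G_t}d\mu_0=1$,

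$$G_t(E)\le K_\delta+2\log(1+t). \tag{C1}$$

Also $|G_t|\le Kt$ everywhere. Hence $\int G_t\,d\xi\le o(t)$ for every fixed population $\xi$ on $\Sigma_-$.

### 2. Selection drives a diffuse population to the edges

*Claim. If (8) holds, $\Delta_0>0$ and $\mu_0=\nu$, then $h(t)\to0$.*

Put $\Gamma(t)=-\int_0^t\Delta(n(s))\,\bar r(s)\,ds$, which is nondecreasing here. By Eq. (4), $G_t$ has second derivative at least $2\Gamma(t)$ along each segment of constant $r'\le0$.

Suppose that $\Gamma\to\infty$. On one segment, take a maximizer of $G_t$ over the part where $p,1-q\ge2\delta$. On one side of this point there is an interval of length $\delta$ where $G_t$ is larger by at least $\Gamma\delta^2$. Since $\nu$ is diffuse,

$$\mu_t(p\ge2\delta,\ 1-q\ge2\delta)\le K\delta^{-1}e^{-\Gamma(t)\delta^2},$$

and so $h\to0$.

Suppose instead that $\Gamma$ is bounded, and let $\sigma=1/(4+t)$. The map $E\mapsto(1-2\sigma)E+2\sigma(0,1)$ sends the strip $-\sigma\le r\le0$ into the strip $-3\sigma\le r\le-2\sigma$. It changes $G_t$ by at most $K$ and shrinks areas by a factor of at most four. Hence $\mu_t(r<-\sigma)\ge k$, and $-\bar r\ge k/(4+t)$.

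As $\Delta(n)\ge(1-n)\Delta_0$, it follows that $\int_0^\infty(1-n)/(4+t)\,dt<\infty$. Kronecker's lemma gives $\langle1-n\rangle_t\to0$.

For $E,E'\in\Sigma_-$ we have $C\le q$ and $C'\ge p'$. Therefore

$$A_1(E',E)=P_1+(T_1-P_1)C-C'\big[(T_1-R_1)C+(P_1-S_1)(1-C)\big]\le A_1((0,0),E)-kp'.$$

Together with Eq. (C1) at $(0,0)$, this gives $G_t(E')\le-kp't+o(t)$ uniformly. Thus $\bar p\to0$, and again $h\to0$.

### 3. The edge $U$ is lost

This step uses only the replicator equation. The game may follow any bounded continuous path with

$$T\ge\max(R,S,P)+2g \tag{C2}$$

for a fixed $g>0$. Then $A\le T$, and $A(\mu,\mu)\le T-g$ for every $\mu$.

Take any sequence of solutions and horizons $t\to\infty$ along which $\langle h\rangle_t\to0$. Limits in this step and the next refer to that sequence.

Fix $\delta\in(0,1)$. We first construct a comparison population $\xi$. By Eq. (A1) and $T>S$,

$$A((0,u),(0,q))-S\ge-K\frac{(1-u)(1-q)}{(1-uq)^2}\ge-K\min\left(\frac{1-u}{1-q},\frac{1-q}{1-u}\right).$$

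Summed over $u=1-2^{-j}$ for $j=1,\dots,J$, the last minimum is at most $4$. For $J$ large, the uniform mixture $\xi$ of these types thus earns at least $S-\delta$ against every type in $L$.

An opponent $(p,q)$ of $(0,u)$ defects with probability at most $(1-q)/(1-u)$, and $(0,u)$ cooperates with no larger probability. So there is $\eta_1\le1/2$ such that $\xi$ earns at least $T-\delta$ against every type with $q>1-\eta_1$.

Let $V=\{q>1-\delta\eta_1\}$ and $m=\mu(V)>0$, and let $\mu_V$ be the population conditioned on $V$. We compare $\mu_V$ with $\xi$ against three classes of opponents $E$.

- If $q\le1-\eta_1$, replacing $E$ by $(0,q)$ changes both payoffs by at most $K_\delta\,p(1-q)$, because $1-rr'\ge\eta_1$ along the way. Against $(0,q)$, a type in $V$ has $y\le\delta$ and earns at most $S+K\delta$, while $\xi$ earns at least $S-\delta$.
- If $q>1-\eta_1$ and $E\notin V$, then $\mu_V$ earns at most $T$ and $\xi$ earns at least $T-\delta$.
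- Against $\mu_V$ itself, $\mu_V$ earns at most $T-g$ and $\xi$ earns at least $T-\delta$.

Adding these estimates gives

$$\frac{\dot m}{m}=A(\mu_V,\mu)-A(\mu,\mu)\le K\delta+K_\delta h-gm+A(\xi,\mu)-A(\mu,\mu).$$

Integrate and apply Eq. (C1) to $\xi$. Uniformly for $s\le t$,

$$m(s)\exp\left(g\int_0^sm\right)\le e^{K\delta t+o(t)} .$$

A second integration yields $\exp(g\int_0^tm)\le1+gt\,e^{K\delta t+o(t)}$, so

$$\limsup\,\langle m\rangle_t\le K\delta. \tag{C3}$$

Since $\bar p\le m+K_\delta h$ and $\delta$ is arbitrary, $\langle\bar p\rangle_t\to0$.

Finally, the type $(0,0)$ earns $T-(T-P)(1-\bar q)$. Hence $G_s(0,0)\ge gs-K\int_0^s(1-\bar q)$. By Eq. (C1),

$$\int_0^s(\bar p+\bar q-1)\le-ks+o(t)\qquad\text{uniformly for }s\le t. \tag{C4}$$

### 4. Populations near the edges approach the Beta law

Assume the hypotheses of Theorem 3, with $n(0)$ fixed. Then (C2) holds for all $n$. The derivative of $\log[n/(1-n)]$ is $\epsilon(\bar p+\bar q-1)$, so Eq. (C4) gives $\langle n\rangle_t\to0$.

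Let $\pi(p,q)=(0,q)$ for $q<1$, and let $\pi$ send $U$ to $(0,0)$. Replacing $E\notin V$ by $\pi E$ changes either player's payoff by at most $K_\delta\,p(1-q)$. Indeed, if $p\le1/2$, then $|r|$ stays away from $1$ along the way; otherwise boundedness suffices. With $\mathcal E$ taken in the depleted game,

$$\mathcal E(\pi\mu)\le A_n(\mu^*,\mu)-A_n(\mu,\mu)+Kn+Km+K_\delta h .$$

Average over time, apply Sec. C.1 to $\mu^*$, use Eq. (C3), and let $\delta\to0$. This gives $\langle\mathcal E(\pi\mu)\rangle_t\to0$. By Appendix A.2 and $d(\mu,\pi\mu)\le\bar p+2m$, we have shown that

$$\langle h\rangle_t\to0\quad\Longrightarrow\quad\langle n+d(\mu,\mu^*)\rangle_t\to0. \tag{C5}$$

### 5. Populations near the Beta law stay near the edges

*Claim. Under the same hypotheses, there are $\varepsilon_0>0$ and a function $\omega(t)\to0$ such that*

$$\langle n+d(\mu,\mu^*)\rangle_t\le\varepsilon_0\quad\Longrightarrow\quad h(t)\le\omega(t). \tag{C6}$$

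We find, for every $E'\in\Sigma$, a type $E''\in\Sigma_-$ with $1+r''\ge\min\{1/2,\,p'(1-q')\}$ and

$$G_t(E')\le G_t(E'')-kt\,p'(1-q'). \tag{C7}$$

Suppose that $r'\le0$. The ratio $\Gamma(t)/t$ is within $K\varepsilon_0$ of $\Delta_0\int q\,d\mu^*>0$. Equation (4) holds for every opponent, so $G_t$ has second derivative at least $2\Gamma(t)$ on the segment through $E'$. The better endpoint of that segment satisfies (C7).

Suppose that $r'>0$. Up to an additive constant,

$$G_t/t=A_0(\cdot,\mu^*)+\Psi,\qquad \Psi=\langle A_n(\cdot,\mu)\rangle_t-A_0(\cdot,\mu^*).$$

On $|r'|\le1/2$ we have $|\nabla\Psi|\le K\varepsilon_0$. On $r'\ge0$ we have $|\Psi|\le K\varepsilon_0$. For the latter bound, note that $|A(E',E)-A(E',E^*)|\le K|E-E^*|$ for $E^*\in L$. Either $|E-E^*|\le1/4$, and the joining segment has $r\le1/2$, or boundedness suffices. Now choose

$$E''=\begin{cases}(0,q'),&p'\le1/2,\\ (p',1),&q'\ge1/2,\\ (0,0),&\text{otherwise.}\end{cases}$$

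In the first two cases, the segment from $E'$ to $E''$ lies in $|r|\le1/2$ and has length at most $2p'(1-q')$. In the third, $p'(1-q')>1/4$. In every case,

$$|\Psi(E')-\Psi(E'')|\le K\varepsilon_0\,p'(1-q').$$

Equation (7) then gives (C7) for small $\varepsilon_0$.

Equations (C1) and (C7) imply $h(t)\le\delta+K_\delta(1+t)^2e^{-k\delta t}$ for every $\delta\in(0,1/2)$. Taking the infimum over $\delta$ defines $\omega$.

### 6. Proof of Theorem 3

Implication (C5) holds for arbitrary sequences of solutions. Combining it with (C6), we find $\delta_0>0$ and $t_0$ such that, for every solution and every $t\ge t_0$,

$$\langle h\rangle_t\le\delta_0\quad\Longrightarrow\quad h(t)\le\omega(t)<\delta_0 .$$

By Sec. C.2, the solution starting at $\nu$ has $\langle h\rangle_{t_1}<\delta_0$ for some $t_1\ge t_0$. By continuous dependence, so does every solution starting at $(1-\zeta)\nu+\zeta\chi$ with $\zeta\le\zeta_0$, for some $\zeta_0\in(0,1/2]$.

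If $\langle h\rangle_t$ first returned to $\delta_0$ at a time $t_2>t_1$, we would have $h<\delta_0$ throughout $[t_1,t_2]$. This is impossible. Hence $h(t)\le\omega(t)\to0$, and (C5) gives the first limit in the theorem. The second follows from

$$\langle\bar p+\bar q-1\rangle_t\to\frac{\kappa}{\kappa+\lambda}-1=-\frac{T_0-S_0}{T_0-P_0}.\qquad∎$$

### 7. Proof of Theorem 4 and of the incentive threshold

Under the hypotheses of Theorem 4, Sec. C.2 gives $h\to0$. The population is diffuse at every finite time, so we may restart the clock.

If $\liminf n>n_m$, then (C2) eventually holds. Equation (C4) forces $n\to0$, a contradiction.

If $\limsup n<n_m$, then $S$ eventually exceeds the other payoffs by a fixed margin. Exchange the names of the two actions:

$$(p,q)\mapsto(1-q,1-p),\qquad (R,S,T,P)\mapsto(P,T,S,R).$$

This preserves diffuseness and $h$, and reverses the sign of $\bar p+\bar q-1$. The relabelled game satisfies (C2), so Eq. (C4) now forces $n\to1$. This is again a contradiction, and Theorem 4 follows.

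Finally, Secs. C.2 and C.3 alone give $n\to0$ from a diffuse start whenever (8) holds, $\Delta_0>0$ and $T_0>\max(R_0,S_0,P_0)$. Together with Theorem 4, this proves result (i) of Sec. IV. ∎

## References

1. J. S. Weitz, C. Eksin, K. Paarporn, S. P. Brown, and W. C. Ratcliff, Proc. Natl. Acad. Sci. U.S.A. **113**, E7518 (2016).
2. P. Mandal, S. Chakraborty, V. Madhok, and S. Chakraborty, "Adaptive dynamics of eco-evolutionary repeated games: Effect of reward and punishment," arXiv:2601.16593 (2026).
3. M. Nowak and K. Sigmund, Acta Appl. Math. **20**, 247 (1990).
4. S. A. H. Geritz, É. Kisdi, G. Meszéna, and J. A. J. Metz, Evol. Ecol. **12**, 35 (1998).
5. M. Doebeli, C. Hauert, and T. Killingback, Science **306**, 859 (2004); T. Killingback, M. Doebeli, and C. Hauert, Biol. Theory **5**, 3 (2010).
6. P. Ramazi and M. Cao, "Global convergence for replicator dynamics of repeated snowdrift games," arXiv:1910.03786 (2019).
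7. F. Lesigang, C. Hilbe, and N. E. Glynatsi, "Characterisation of reactive Nash equilibria in repeated additive games," arXiv:2606.27653 (2026).
8. J. P. Wolfe and J. B. Plotkin, "Multi-agent learning of reactive strategies in iterated games," arXiv:2610.15054 (2026).
9. M. A. Nowak, "Simple evolution drives direct reciprocity to maximum payoff in social dilemmas," arXiv:2608.06147 (2026).
10. D. T. Bishop and C. Cannings, J. Theor. Biol. **70**, 85 (1978).
11. J. Oechssler and F. Riedel, Econ. Theory **17**, 141 (2001).
12. M. Gyllenberg and G. Meszéna, J. Math. Biol. **50**, 133 (2005).
13. L. Goldstein and G. Reinert, J. Appl. Probab. **50**, 1187 (2013).
14. J. Hofbauer and W. H. Sandholm, J. Econ. Theory **144**, 1665 (2009).
15. G. Szegő, *Orthogonal Polynomials*, 4th ed. (American Mathematical Society, 1975).
16. D. J. Newman, Michigan Math. J. **11**, 11 (1964).
17. J. Hofbauer, S. Sorin, and Y. Viossat, Math. Oper. Res. **34**, 263 (2009).
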